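# Minimax rates for conditional quantiles under the LTRC model with functional regressors and a Stute-type condition

Claude

*Autonomous unpublished manuscript*

## Abstract

We study uniform estimation of a conditional quantile when the response is left truncated and right censored (LTRC) and the covariate is functional. The lifetime, the truncation time and the censoring time are independent, and the covariate satisfies a Stute-type condition. These are the distributional relations used by Chemerik and Guessoum (2025). We assume Hölder, small ball and support conditions, and that the lifetime distribution function is at most a multiple of the censoring one. We then determine the minimax rate up to constants, for any censoring tail and uniformly in the truncation probability. Each mechanism alone preserves the complete-data rate, but together they can slow down every estimator. In the Koziol–Green model with smoothness $\beta\le1$, a $D$-dimensional design and a fixed positive truncation probability, the exponent changes exactly when the censoring proportion exceeds $\beta/(2\beta+D)$. We also give a counterexample to the almost sure rate stated by Chemerik and Guessoum.

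**Key Words:** Conditional quantile, Functional variable, Lower bound, LTRC model, Minimax rate.

**Mathematical Subject Classification:** 62G08, 62N02, 62C20.

## 1. Introduction

Conditional quantiles describe how a lifetime $Y$ responds to a covariate $X$, which may be a curve. For $X$ valued in a semi-metric space $(\Im,d)$ and a fixed $p\in(0,1)$, write
$$F(y|x)=\mathbb P(Y\le y\mid X=x),\qquad Q_p(x)=\inf\{y:F(y|x)\ge p\}.$$

For complete data, Stone (1982) found the optimal uniform regression rates in finite dimension. For functional covariates, upper bounds appear in Ferraty and Vieu (2006), and pointwise or integrated lower bounds in Mas (2012) and Chagny and Roche (2014).

For incomplete data, Horrigue and Ould Said (2011) treated right censoring and Helal and Ould Said (2016) treated left truncation. Both report the complete-data rate. Chemerik and Guessoum (2025) proposed a self-normalized estimator for the two mechanisms together and stated that rate again. Their argument involves the covariate through a single identity, the LTRC version of the condition of Stute (1993). The associated product-limit integrals were studied by Sánchez Sellero et al. (2005).

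Large inverse probability weights are known to slow estimation. See Chen and Lo (1997) for the Kaplan–Meier estimator on the whole line, and Khan and Tamer (2010) and Dorn (2025) for weak overlap. Here, however, the weights are bounded throughout the range where the quantile lies. We know of no earlier lower bound showing a loss in this situation.

In this work we obtain matching upper and lower bounds under the Stute-type condition. As an illustration, take a $D$-dimensional design, a $\beta$-Hölder conditional distribution, and Koziol–Green censoring with proportion $\kappa>\beta/(2\beta+D)$. Let $1-\theta$ be the truncation probability. Under the assumptions of Section 4, the minimax uniform error has order
$$\Big(\frac{\log n}{n}\Big)^{\beta/(2\beta+D)}+\min\big\{1-\theta,\ n^{-(1-\kappa)}\big\}^{\beta/(\beta+D)}.$$
For $\beta=D=1$ and 50% censoring, any fixed positive truncation probability changes $(\log n/n)^{1/3}$ into $n^{-1/4}$. The lower bound applies to estimators that use all the observed covariates and know the laws of the three times.

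The reason is that normalizing $F(\cdot|x)$ requires counting the long-lived subjects whose covariate is near $x$. Under censoring alone or truncation alone, these subjects appear in the sample. Under both, some subjects are censored before entry and leave no record. We show that this lost group can conceal a local excess of long lifetimes.

Section 2 describes the model and Section 3 defines two estimators. The assumptions and results are in Section 4, followed by examples in Section 5. Section 6 proves the main results, Section 7 concludes, and the technical lemmas are in the appendix.

## 2. LTRC model and estimate

Let $Y$, $T$ and $C$ be the nonnegative lifetime, truncation time and censoring time. Their distribution functions are $F$, $L$ and $G$, with $F$ and $G$ continuous. A bar denotes a survival function. Put $Z=\min(Y,C)$ and $\delta=\mathbf 1_{\{Y\le C\}}$. The distribution function of $Z$ is $V$, with endpoints $a_V$ and $b_V$.

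We observe $n$ independent copies of $(X,Z,T,\delta)$, drawn conditionally on $T\le Z$. The population law is $\mathbb P$ and the law of the observations is $\mathbf P$, with expectations $\mathbb E$ and $\mathbf E$. The model is
$$Y,\ T,\ C\ \text{are independent},\qquad \mathbb P(T\le Y\le C\mid X,Y)=L(Y)\overline G(Y).\tag{1}$$
These two conditions are relations (5) and (6) of Chemerik and Guessoum (2025). The second follows from the first when $(T,C)$ is independent of $(X,Y)$, but it does not require this.

Set
$$\theta=\mathbb P(T\le Z),\qquad \rho=\mathbb P(C<T),\qquad w(y)=L(y)\overline G(y)/\theta .$$
Thus $\rho\le1-\theta$ is the probability of being censored before entry. If $L(a_V)>0$, then for $t<b_V$ and $\psi\ge0$, (1) gives
$$\mathbf E\Big[\frac{\delta}{w(Z)}\psi(X,Z)\mathbf 1_{\{Z\le t\}}\Big]=\mathbb E\big[\psi(X,Y)\mathbf 1_{\{Y\le t\}}\big].\tag{2}$$

Let $R_n(y)=n^{-1}\sum_i\mathbf 1_{\{T_i\le y\le Z_i\}}$, whose mean is $R(y)=w(y)\overline F(y)$. The product-limit estimator of Tsai et al. (1987) and its jumps are
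$$\overline F_n(y)=\prod_{Z_i\le y}\Big(1-\frac{\delta_i}{nR_n(Z_i)}\Big),\qquad W_i=\frac{\delta_i\,\overline F_n(Z_i-)}{nR_n(Z_i)} .$$

## 3. Conditional quantile and distribution estimation

For a kernel $K$ and a bandwidth $h$, consider two normalizations of the same sum:
$$F_n(y|x)=\frac{\sum_iW_iK(d(x,X_i)/h)\mathbf 1_{\{Z_i\le y\}}}{\sum_iW_iK(d(x,X_i)/h)},\qquad 
F^0_n(y|x)=\frac{\sum_iW_iK(d(x,X_i)/h)\mathbf 1_{\{Z_i\le y\}}}{n^{-1}\sum_iK(d(x,X_i)/h)} .$$

Let $\Omega\subset\Im$ be nonempty and compact, and fix $b\in(a_V,b_V)$. Choose a maximal set $x_1,\dots,x_J\in\Omega$ with pairwise distances greater than $2h$. For $x\in\Omega$, let $x_j$ be a nearest point of this set, and define
$$Q_{p,n}(x)=\min\big\{b,\ \inf\{y:F_n(y|x_j)\ge p\}\big\}.$$
Define $Q^0_{p,n}$ from $F_n^0$ in the same way. When a denominator vanishes, the estimate is $b$.

**Remark 3.1.** *If there are no ties and the risk set is never empty between $\min T_i$ and $\max Z_i$, the $W_i$ are proportional to the weights of Chemerik and Guessoum (2025). Then $F_n(\cdot|x)$ is their estimator without smoothing in $y$. Without truncation, $F_n^0$ is the unsmoothed estimator of Horrigue and Ould Said (2011). Evaluating on a net removes the need for an entropy assumption.*

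## 4. Assumptions and main results

The space $\Im$ is separable, $d$ satisfies the triangle inequality, and $B(x,h)$ is the closed ball. Fix a probability measure $\mu$ on $\Im$, an exponent $\beta\in(0,1]$, and positive constants $A,\tau,L_0,c_1,\dots,c_5$.

**A1.** For $x\in\Omega$ and $0<h\le1$, we have $c_1\phi(h)\le\mu(B(x,h))\le c_2\phi(h)$. Here $\phi(1)=1$, and $t\mapsto\log\phi(e^t)$ is concave and strictly increasing. At least one of the following holds:

- (i) $\mu(\Omega)>0$;
- (ii) $\phi(h/2)\log(e/\phi(h))/\phi(h)$ is bounded on $(0,1]$.

**A2.** $c_3\mathbf 1_{[0,1]}\le K\le c_4\mathbf 1_{[0,1]}$.

**A3.** The law of $X$ lies between $\mu/2$ and $2\mu$, and

- (i) $|F(y|x)-F(y|x')|\le A\,d(x,x')^\beta$ for all $y,x,x'$;
- (ii) for $x\in\Omega$, $F(\cdot|x)$ has a density which is at least $\tau$ on $[a_V,b]$, and $F(b|x)\ge p$.

**A4.** $F$ has a density $f$ with $2\tau\le f\le c_5$ on $[a_V,b]$. Moreover $p<F(b)<1$ and $0<G(b)<1$.

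**A5.** $L(a_V)\ge L_0$.

### Comments on the Assumptions

Assumption A1(i) covers finite-dimensional families of curves, and A1(ii) covers the exponential small ball probabilities of processes such as Brownian motion. Assumption A5 is a quantitative form of the usual requirement that the support of $T$ starts before that of $Z$. It gives $\theta\ge L_0$. There is no condition on the decay of $\overline F$ or $\overline G$ beyond $b$.

Let $\mathcal P$ be the set of laws of $(X,Y,T,C)$ with the given $F,L,G$ that satisfy (1) and A3. Write $\|\cdot\|_\Omega$ for the supremum norm on $\Omega$. The minimax error is
$$\mathcal E_n=\inf\Big\{r>0:\ \text{some estimator }\widehat Q\text{ satisfies }\sup_{\mathbb P\in\mathcal P}\mathbf P\big(\|\widehat Q-Q_p\|_\Omega>r\big)\le\tfrac14\Big\}.$$
The constants $c,c'$, and those implied by $\lesssim$, $\asymp$ and $O(\cdot)$, may depend on the fixed objects above, including $F$ and $G$. Unless stated otherwise, they do not depend on $n$, $L$, $\mathbb P$, or the indices $k,m$ below. In particular, $L$ may vary with $n$.

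For integers $k\ge0$, put
$$s_k=2^{-k/\beta},\qquad \phi_k=\phi(s_k),\qquad u_k=\overline F(b)\,2^{-k}\phi_k .$$
Up to a constant, $u_k$ is the mass of a bump of height $2^{-k}$ on a ball of radius $s_k$. Let $t_k$ be the smallest solution of $\overline F(t_k)=u_k$, so that $t_0=b$, and let $g_k=\overline G(t_k)$. For $0\le k\le m$, with $1/0=\infty$, define
$$S_k=\sum_{l=0}^k\frac{2^{-l}}{g_l},\qquad \lambda_{k,m}=1+\log\frac{\phi_k}{\phi_m},$$
$$N_m=\frac{4^m}{\phi_m}\max_{0\le k\le m}S_k\lambda_{k,m},\qquad N_m^0=\frac{4^m}{\phi_m}\lambda_{0,m}\le N_m .\tag{3}$$
The next two propositions identify $N_m$ and $N_m^0$ as the sample sizes needed for accuracy of order $2^{-m}$, with and without appreciable truncation.

**Proposition 4.1.** *Assume A1–A5. There is a constant $c$ such that, for $m\ge1$, $h=s_{m-1}$ and every $\mathbb P\in\mathcal P$:*

*(a) $\mathbf P(\|Q_{p,n}-Q_p\|_\Omega>c2^{-m})\le cN_m/n$;*

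*(b) if $1-\theta\le u_m$, then $\mathbf P(\|Q^0_{p,n}-Q_p\|_\Omega>c2^{-m})\le cN^0_m/n$.*

**Proposition 4.2.** *Assume A1–A5 and let $m\ge1$. Then $\mathcal E_n\gtrsim2^{-m}$ in each of the following cases:*

*(a) $n<N_m$ and $u_m\le\rho$;*

*(b) $n<N_m^0$.*

Let $r_n=2^{-m}$ for the largest $m$ with $N_m\le n$, and define $r_n^0$ likewise from $N_m^0$. Let $\omega(u)=2^{-m}$ for the largest $m$ with $u_m\ge u$, and put $\omega(0)=0$. If no index qualifies, take $m=0$.

**Theorem 4.1.** *Under A1–A5,*
$$\max\big\{r_n^0,\min(r_n,\omega(\rho))\big\}\ \lesssim\ \mathcal E_n\ \lesssim\ \max\big\{r_n^0,\min(r_n,\omega(1-\theta))\big\}.$$
*In particular:*

*(i) if $F\le c_0G$ for some constant $c_0$, then, uniformly in $L$,*
$$\mathcal E_n\asymp r_n^0+\min\{r_n,\ \omega(1-\theta)\};\tag{4}$$

*(ii) if $L$ is fixed and $\rho>0$, then $\mathcal E_n\asymp r_n$, with constants depending also on $\rho$.*

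The loss is not confined to laws that change with $n$.

**Theorem 4.2.** *Assume A1–A5, with $L$ fixed, $\rho>0$, and $g_k>0$ for all $k$. Put $n_k=\lceil1/(u_kg_k)\rceil$. There is $c>0$ such that, for every $x_0\in\Omega$ and every sequence of estimators $\widehat Q_n$, some $\mathbb P\in\mathcal P$ satisfies*
$$\mathbf P\big(|\widehat Q_{n_k}(x_0)-Q_p(x_0)|\ge c2^{-k}\big)>\tfrac14\quad\text{for infinitely many }k.$$
*If the estimators use only the covariates of uncensored subjects, this law can be chosen with $(T,C)$ independent of $(X,Y)$.*

**Remark 4.1.** *Without truncation, Theorem 4.1 gives $\mathcal E_n\asymp r_n^0$. The proofs of Propositions 4.1 and 4.2(b) do not use $G(b)>0$ and allow $C=\infty$. In that case $S_k\le2$, so the rate without censoring is also $r_n^0$. Hence $r_n^0$ is the complete-data rate, and a loss requires both mechanisms.*

**Remark 4.2.** *The laws used for Proposition 4.2(a) let $X$ depend on $(T,C)$, as (1) permits. Some such dependence is necessary. Subjects with $T\le a_V$ are never truncated, so if $X$ is independent of $T$, their kernel average can replace the denominator of $F_n^0$. The proof of Proposition 4.1(b) then gives the rate $r_n^0$ whatever the value of $\theta$.*

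**Remark 4.3.** *If the support of $C$ ends before that of $Y$, then $g_k=0$ for large $k$, and (4) becomes $\mathcal E_n\asymp r_n^0+\omega(1-\theta)$. Truncation then acts like contamination. The term $\omega$ is the analogue of the contamination term found by Liu and Gao (2019) in density estimation.*

## 5. Examples

### 5.1. Proportional censoring

In the model of Koziol and Green (1976), $\overline G=\overline F^{\,\gamma}$ with $\gamma>0$. The proportion of censored observations is $\kappa=\gamma/(1+\gamma)$.

**Corollary 5.1.** *In this model, assume A1–A5 with $\phi(h)=h^D$ and $\mu(\Omega)>0$. Put $\kappa^*=\beta/(2\beta+D)$. For $n\ge2$,*
$$\mathcal E_n\asymp\Big(\frac{\log n}n\Big)^{\kappa^*}+\min\big\{r_n,\ (1-\theta)^{\beta/(\beta+D)}\big\},$$
*where*
$$r_n\asymp\begin{cases}(\log n/n)^{\kappa^*},&\kappa<\kappa^*,\\ (\log^2n/n)^{\kappa^*},&\kappa=\kappa^*,\\ n^{-(1-\kappa)\beta/(\beta+D)},&\kappa>\kappa^*.\end{cases}$$

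**Proof.** Since $G\ge\min(\gamma,1)F$, (4) applies. We have $u_k\asymp2^{-k(1+D/\beta)}$ and $\lambda_{k,m}\asymp1+m-k$. Also $2^{-k}/g_k\asymp2^{ak}$, where $a=\gamma(1+D/\beta)-1$ has the sign of $\kappa-\kappa^*$. The maximum in (3) therefore has order $m$, $m^2$ and $2^{am}$ in the three cases. Inverting $N_m$, $N_m^0$ and $u_m$ gives the result. ∎

### 5.2. Brownian covariates

Let $\mu$ be Wiener measure on the continuous functions on $[0,1]$, with the supremum distance. Let $\Omega$ be the unit ball of its Cameron–Martin space. For $x\in\Omega$ and $h\le1$,
$$e^{-1/2}\mu(B(0,h))\le\mu(B(x,h))\le\mu(B(0,h))\asymp e^{-\pi^2/(8h^2)};$$
see Li and Shao (2001). So A1(ii) holds with $\phi(h)=\exp\{\pi^2(1-h^{-2})/8\}$.

Take $\overline F(1+y)=e^{-y}$ and $\overline G(1+y)=e^{-y-y^q}$ for $y\ge0$, where $q>1$. Then $F\le G$, and
$$\log(1/u_m)\asymp\log N_m^0\asymp4^{m/\beta},\qquad \log N_m\asymp4^{qm/\beta}\qquad(m\ge1).$$
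By (4), the minimax rate is $(\log n)^{-\beta/2}$ without truncation. It is $(\log n)^{-\beta/(2q)}$ for every fixed $L$ satisfying A5 with $\theta<1$.

### 5.3. A counterexample to the published rate

Let $Y-1$ and $C-1$ be standard exponential, and let $T$ be uniform on $[0,2]$. Let $\mu$ be the law of the curve $t\mapsto U\cos\pi t$, with $U$ uniform on $[0,1]$. Use the supremum distance and let $\Omega$ be the support of $\mu$. Take $\beta=1$, $p=1/2$ and $b=2$. Then $\phi(h)=h$ and $n_k\asymp16^k$.

With both bandwidths equal to $(\log n/n)^{1/3}$, Theorem 4.1 of Chemerik and Guessoum (2025) asserts an almost sure error $O((\log n/n)^{1/3})$. Their estimator uses only uncensored covariates. By our Theorem 4.2, there is a fixed law under which its error exceeds $cn^{-1/4}$ with probability above $1/4$, for infinitely many $n$.

Under this law $(T,C)$ is independent of $(X,Y)$. By Lemma 8.3(i), its conditional density is bounded, and is positive and continuous in $y>1$. Their assumptions thus hold and their conclusion fails. The gap is in their Lemmas 9.1 and 9.2, where bounds valid on $[a_V,b]$ are applied to every $Z_i$ in the denominator.

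## 6. Proofs of the main results

Put $I_0=[a_V,b]$ and $I_k=(t_{k-1},t_k]$ for $k\ge1$. For $0\le k\le m$ and $0<a\le1$, the concavity in A1 gives
$$\frac{\phi_m}{\phi_k}\le\phi_1^{\,m-k},\qquad \frac{\phi(as_k)}{\phi(as_m)}\ge\frac{\phi_k}{\phi_m},\tag{5}$$
where $\phi_1<1$.

For the upper bounds, let $h=s_{m-1}$ and $\varepsilon=2^{-m}$. At the points of the net, set
$$K_j(x)=\frac{K(d(x_j,x)/h)}{\mathbb E\,K(d(x_j,X)/h)}\lesssim\frac{\mathbf 1_{B(x_j,h)}(x)}{\phi_{m-1}} .$$
These balls are disjoint, so $J\lesssim1/\phi_m$. We have $F_n(y|x_j)=\Psi_n(x_j,y)/\ell_n(x_j)$ and $F^0_n(y|x_j)=\Psi_n(x_j,y)/\ell^0_n(x_j)$, where
$$\Psi_n(x_j,y)=\sum_iW_iK_j(X_i)\mathbf 1_{\{Z_i\le y\}},\qquad \ell_n(x_j)=\sum_iW_iK_j(X_i),\qquad \ell_n^0(x_j)=\frac1n\sum_iK_j(X_i).$$
The pseudo estimator $\widetilde\Psi_n$ is obtained by replacing $W_i$ with $\delta_i/(nw(Z_i))$.

**Proof of Proposition 4.1.** Let $\Delta=N_m/n$ in case (a) and $\Delta=N_m^0/n$ in case (b). The error is at most $b-a_V$, so we may assume that $\varepsilon$ and $\Delta$ are below a small constant. Put $y_j^\pm=Q_p(x_j)\pm M\varepsilon$, with $M$ to be chosen. The constants in Steps 1 and 2 do not depend on $M$.

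*Step 1: the numerator.* In both cases $1/(n\phi_m)\le\Delta\varepsilon^2/\lambda_{0,m}$. Consider an average of $n$ i.i.d. variables with values in $[0,c'/\phi_m]$ and mean $O(1)$. By Bernstein's inequality, it is within $\varepsilon$ of its mean except with probability $2e^{-c\lambda_{0,m}/\Delta}$.

This applies to each $\ell_n^0(x_j)$, and to each $\widetilde\Psi_n(x_j,y_j^\pm)$ with $y_j^\pm\in I_0$. Since $J\lesssim e^{\lambda_{0,m}}$, the total exceptional probability is $O(\Delta)$.

By (2) and A3(i), $\mathbf E\widetilde\Psi_n(x_j,y)=F(y|x_j)+O(\varepsilon)$ for $y\le b$. Lemma 8.1 with $t=b$ and $z=\varepsilon$ gives $|\Psi_n-\widetilde\Psi_n|\le4\varepsilon\widetilde\Psi_n$ for all $y\le b$, except with probability $O(\Delta)$. Hence, with probability $1-O(\Delta)$,
$$\Psi_n(x_j,y_j^\pm)=F(y_j^\pm|x_j)+O(\varepsilon)\quad\text{whenever }y_j^\pm\in I_0 .$$

*Step 2: the denominator.* In case (a), Lemma 8.2 gives $\ell_n(x_j)=1+O(\varepsilon)$ for all $j$, with probability $1-O(\Delta)$. In case (b),
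$$\mathbf E\,\ell_n^0(x_j)=\theta^{-1}\big(1-\mathbb E[K_j(X)\mathbf 1_{\{T>Z\}}]\big)=1+O\Big(\frac{1-\theta}{\phi_m}\Big)=1+O(\varepsilon),$$
so Step 1 gives the same conclusion for $\ell_n^0$.

*Step 3: inversion.* If $y_j^+\in I_0$, then $F(y_j^+|x_j)\ge p+\tau M\varepsilon$. If $y_j^-\in I_0$, then $F(y_j^-|x_j)\le p-\tau M\varepsilon$. For a large constant $M$, the estimated quantile at $x_j$ thus lies in $[y_j^-,y_j^+]$. An endpoint outside $I_0$ imposes no restriction, because the estimate lies in $I_0$.

Finally, A3 gives $|Q_p(x)-Q_p(x_j)|\le A(2h)^\beta/\tau\lesssim\varepsilon$ for $x\in\Omega\cap B(x_j,2h)$. These balls cover $\Omega$. ∎

For the lower bounds, fix $x_0\in\Omega$ and a small $\eta>0$. For $k\ge0$, let
$$\alpha_k(x)=\eta\min\big\{2^{-k-1},\ (2^{-k}-d(x,x_0)^\beta)_+\big\}.$$
This function equals $\eta2^{-k-1}$ on $B(x_0,s_{k+1})$ and vanishes outside $B(x_0,s_k)$. Write $\mu(\psi)=\int\psi\,d\mu$ and $\psi^\circ=\psi-\mu(\psi)$. Then
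$$\sum_k\alpha_k\le\eta,\qquad \mu(\alpha_k)\lesssim\eta u_k .\tag{6}$$
In bounds that display $\eta$, the implied constants do not depend on it.

Call a sequence of functions $v=(v_k)_{k\ge0}$ *admissible* if:

- $0\le v_k\le\alpha_k$ for every $k$;
- every sum $\sum_kz_kv_k$ with $z_k\in[0,1]$ is $\beta$-Hölder with constant $\eta$.

The sequence $(\alpha_k)$ is admissible. Indeed, its terms vary on non-overlapping ranges of $d(x,x_0)^\beta$, so each such sum is an $\eta$-Lipschitz function of $d(x,x_0)^\beta$.

Put $\Gamma_v=1+\sum_k(\alpha_k^\circ+v_k^\circ)$. Lemma 8.3 associates with each admissible $v$ a law $\mathbb P_v^{\rm ind}\in\mathcal P$. It also gives a law $\mathbb P_v\in\mathcal P$ when $\rho>0$ and
$$\sum_k\mu(v_k)\le\rho\,\overline F(b)/2 .\tag{7}$$
The two laws have the same conditional quantile $Q_p^v$, and
$$|Q_p^v(x)-Q_p^{v'}(x)|\ge\frac p{c_5}|\Gamma_v(x)-\Gamma_{v'}(x)|,\tag{8}$$
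$$\chi^2(\mathbf P_v,\mathbf P_{v'})\le\frac3{L_0}\sum_kg_k\int\frac{(v_k-v_k')^2}{\alpha_k}\,d\mu .\tag{9}$$
Here $0/0=0$, and the divergence is that of one observation. For the laws $\mathbf P_v^{\rm ind}$, (9) holds with $g_k$ replaced by $1$.

**Proof of Proposition 4.2.** In case (a), let $k^*$ attain the maximum in (3), taking $k^*=m$ if $g_m=0$. In case (b), let $k^*=0$. Fix $a>0$ with $3a\le2^{-1/\beta}$ and $c_2\phi(a)\le1/2$, and put $r=as_m$.

*Step 1: the locations.* We find $x_0\in\Omega$ and points $x_1,\dots,x_J\in\Omega\cap B(x_0,2as_{k^*})$, the latter at mutual distances greater than $r$, such that
$$\lambda_{k^*,m}\,\phi(r)/\phi_m\lesssim\log(1+J).\tag{10}$$
Under A1(ii), take $J=1$ and $x_1=x_0$. Then (10) holds because $r\le s_m/2$.

Under A1(i), take a maximal subset of $\Omega$ with distances greater than $2as_{k^*}$. It has at most $1/(c_1\phi(as_{k^*}))$ points, and the balls of radius $2as_{k^*}$ around them cover $\Omega$. So one of them, $x_0$, satisfies
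$$\mu\big(\Omega\cap B(x_0,2as_{k^*})\big)\ge c_1\mu(\Omega)\phi(as_{k^*}).$$
Let $x_1,\dots,x_J$ be a maximal subset of this intersection with distances greater than $r$. By A1 and (5), $J\gtrsim\phi(as_{k^*})/\phi(r)\ge\phi_{k^*}/\phi_m$. Together with $J\ge1$, this proves (10).

*Step 2: the hypotheses.* Let $\psi_0=0$ and $\psi_j(x)=\eta(r^\beta-d(x,x_j)^\beta)_+$ for $j\ge1$. In case (a) with $g_m>0$, put
$$\zeta_k=\frac{2^{-k}}{g_kS_{k^*}}\mathbf 1_{\{k\le k^*\}}.$$
Otherwise put $\zeta_k=\mathbf 1_{\{k=k^*\}}$. In all cases $\sum_k\zeta_k=1$. Define $v^j=(\zeta_k\psi_j)_{k\ge0}$.

Each $\psi_j$ is at most $\eta2^{-m-1}$ and vanishes outside $B(x_0,s_{k^*+1})$. On this ball $\alpha_k=\eta2^{-k-1}$ for $k\le k^*$. Hence $v^j$ is admissible.

In case (a), $\mu(\psi_j)\lesssim\eta u_m\le\eta\rho$, so (7) holds for small $\eta$, and we use the laws $\mathbb P_{v^j}$. In case (b) we use $\mathbb P^{\rm ind}_{v^j}$. Denote the observed laws by $\mathbf P_j$.

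For $j\ge1$ and $i\ne j$, we have $\psi_i(x_j)=0$ and $\mu(\psi_j)\le\eta r^\beta/2$. Thus $\Gamma_{v^j}(x_j)-\Gamma_{v^i}(x_j)\ge\eta r^\beta/2$. By (8), the $J+1$ quantile functions are at mutual distances at least $c\eta2^{-m}$.

*Step 3: the divergences.* In case (a) with $g_m>0$, (9) and $n<N_m$ give
$$n\chi^2(\mathbf P_j,\mathbf P_0)\lesssim n\eta4^{-m}\phi(r)\sum_kg_k2^k\zeta_k^2=\frac{n\eta4^{-m}\phi(r)}{S_{k^*}}\le\eta\,\lambda_{k^*,m}\frac{\phi(r)}{\phi_m}.$$
In case (a) with $g_m=0$, the divergence is zero. In case (b), $n\chi^2(\mathbf P_j,\mathbf P_0)\lesssim n\eta4^{-m}\phi(r)$, and $n<N_m^0$ gives the same final bound.

By (10), a small fixed $\eta$ ensures $n\chi^2(\mathbf P_j,\mathbf P_0)<\log(1+J)$. Apply Lemma 8.4 to the disjoint events $\{\|\widehat Q-Q_p^{v^j}\|_\Omega\le c\eta2^{-m}/3\}$. This gives $\mathcal E_n\ge c\eta2^{-m}/3$. ∎

**Proof of Theorem 4.1.** For the lower bound, apply Proposition 4.2(b) with $2^{-m}=r_n^0/2$. If $\rho>0$, also apply Proposition 4.2(a) with $2^{-m}=\min(r_n,\omega(\rho))/2$.

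For the upper bound, note that $N_{m+1}\ge4N_m$ and $N^0_{m+1}\ge4N_m^0$. Let $m_0$ be a large fixed integer. Apply Proposition 4.1(a) with $2^{-m}=2^{m_0}r_n$, and Proposition 4.1(b) with $2^{-m}=2^{m_0}\max(r_n^0,\omega(1-\theta))$. Each error probability is at most $c4^{-m_0}\le1/4$. If this prescribes $m<1$, use $\mathcal E_n\le b-a_V$ instead. Since $r_n\ge r_n^0$, the smaller of the two bounds is the stated one.

If $F\le c_0G$, then
$$\rho\le1-\theta\le\mathbb P(C<T)+\mathbb P(Y<T)=\mathbb E\,G(T)+\mathbb E\,F(T)\le(1+c_0)\rho .$$
Since $u_{m+1}\le u_m/2$, we have $\omega(2u)\le2\omega(u)$, and (i) follows. Part (ii) follows from $\min(r_n,\omega(\rho))\ge\omega(\rho)r_n$. ∎

**Proof of Theorem 4.2.** We randomize over infinitely many scales, as is standard for individual lower bounds (Györfi et al., 2002, Chapter 3).

For $\sigma\in\{0,1\}^{\mathbb N}$, let $v_k=\sigma_k\alpha_k\mathbf 1_{\{k\ge k_0\}}$. This sequence is admissible. By (6), we can choose $k_0$ so that (7) holds for all $\sigma$ and $c_2\phi_{k_0}\le1/2$.

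Changing one coordinate $\sigma_k$, with $k\ge k_0$, changes $\Gamma_v(x_0)$ by $\alpha_k^\circ(x_0)\ge\eta2^{-k-2}$. By (6) and (9), the two observed laws satisfy $n_k\chi^2\lesssim n_kg_k\eta u_k\le2\eta$. Fix $\eta$ small. By (8) and Lemma 8.4 with $J=1$, the inequality of the theorem at index $k$ holds for at least one of the two laws.

For each $k\ge k_0$, that inequality therefore holds on a set of $\sigma$ of uniform measure at least $1/2$. The limit superior of these sets has measure at least $1/2$, and any $\sigma$ in it gives the required law. The last assertion follows from Lemma 8.3(ii). ∎

## 7. Conclusion

Under the Stute-type model (1), the effects of truncation and censoring on conditional quantile estimation cannot be assessed separately. Under the assumptions of Theorem 4.1(i), the better of two simple normalizations is rate optimal. One ignores the covariates of censored subjects, and the other ignores truncation in the denominator. Our upper bounds hold in probability, and the bandwidth and normalization are chosen using $\beta$, $\phi$, $F$, $G$ and $\theta$. We have not treated a data-driven choice.

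## 8. Appendix

The first lemma follows the martingale method of Gill (1983).

**Lemma 8.1.** *Let $a_V\le t<b_V$ and $0<z\le1/2$. Except with probability $O(1/(z^2n\overline V(t)))$,*
$$|R_n/R-1|\le z\quad\text{and}\quad|\overline F_n/\overline F-1|\le z\quad\text{on }[a_V,t].$$
*On this event, $|nw(Z_i)W_i-\delta_i|\le4z\delta_i$ whenever $Z_i\le t$.*

**Proof.** Let $H_n$ be an empirical tail function with mean $H$. Condition on the number of points counted by $H_n(y_0)$, which has mean $nH(y_0)$ and variance at most $nH(y_0)$. The Dvoretzky–Kiefer–Wolfowitz inequality for these points gives
$$\mathbf E\sup_{y\ge y_0}|H_n(y)-H(y)|^2\lesssim H(y_0)/n .$$

Now $R_n(y)=n^{-1}\sum_i\mathbf 1_{\{Z_i\ge y\}}-n^{-1}\sum_i\mathbf 1_{\{T_i>y\}}$. Both terms have mean at most $\overline V(y)/L_0$, while $R(y)\ge L_0\overline V(y)$. On the part of $[a_V,t]$ where $2^l\le\overline V/\overline V(t)\le2^{l+1}$, Markov's inequality shows that the first bound fails with probability $O(2^{-l}/(z^2n\overline V(t)))$. Summing over $l\ge0$ proves the claim for $R_n$.

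Put $\Lambda=-\log\overline F$, and include the $T_i$ in the initial σ-field. The process
$$M(y)=\sum_i\delta_i\mathbf 1_{\{Z_i\le y\}}-n\int_{a_V}^yR_n\,d\Lambda$$
is a martingale with predictable variation $n\int R_n\,d\Lambda$. As long as $R_n>0$, the ratio $U=\overline F_n/\overline F$ satisfies Duhamel's equation
$$U(y)=1-\int_{a_V}^y\frac{U(s-)}{nR_n(s)}\,dM(s)$$
(Andersen et al., 1993, Sections III.3 and IV.3).

Insert the predictable indicator of $\{R_n(s)\ge R(s)/2,\ U(s-)\le2\}$ in this integral, and call the resulting martingale $M'$. Then
$$\mathbf E\,M'(t)^2\le\frac8n\int_{a_V}^t\frac{d\Lambda}R\le\frac8{nL_0\overline G(t)}\int_{a_V}^t\frac{dF}{\overline F^2}\le\frac8{nL_0\overline V(t)} .$$
By Doob's inequality, $\sup_{[a_V,t]}|M'|\le z$ with the required probability. If also $R_n\ge R/2$ on $[a_V,t]$, then $U=1-M'$ until $U$ reaches $2$. Since $U$ has no upward jumps and $1-M'\le3/2$, it does not reach $2$. This proves the second bound.

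The last assertion follows from $nw(Z_i)W_i=\delta_iU(Z_i-)R(Z_i)/R_n(Z_i)$. ∎

**Lemma 8.2.** *With $h=s_{m-1}$, $\varepsilon=2^{-m}$ and $\Delta=N_m/n$, we have $\max_j|\ell_n(x_j)-1|\lesssim\varepsilon$ except with probability $O(\Delta)$.*

**Proof.** We may assume that $\Delta$ is small, so $g_m>0$. Write $\lambda_k=\lambda_{k,m}$ and $\varepsilon_k=2^{k-m}\varepsilon$. For $k\le m$, (3) gives
$$\frac{S_k}{n\phi_m}\le\frac{\Delta\varepsilon^2}{\lambda_k},\qquad \frac1{n\phi_mg_k}\le\frac{\Delta\varepsilon_k}{\lambda_k}.\tag{11}$$
Define
$$\xi_{jk}=\frac1n\sum_i\frac{\delta_i}{w(Z_i)}K_j(X_i)\mathbf 1_{\{Z_i\in I_k\}}.$$
By (2), its mean is $p_{jk}=\mathbb E[K_j(X)\mathbf 1_{\{Y\in I_k\}}]$.

*Step 1: the means.* For $x\in\Omega$, averaging A3(i) over $B(x,s_k)$ gives
$$1-F(t_k|x)\le A2^{-k}+\frac{u_k}{\mathbb P(X\in B(x,s_k))}\lesssim2^{-k}.$$
Using A3(i) again on $B(x_j,h)$, we obtain
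$$p_{jk}\lesssim2^{-k}\quad(k\le m),\qquad \sum_{k\le m}p_{jk}=1+O(\varepsilon).\tag{12}$$

For $1\le k\le m$, the disjointness of the balls and (5) give $\sum_jp_{jk}\lesssim u_{k-1}/\phi_{m-1}\lesssim2^{-k}\phi_k/\phi_m$. Also $\lambda_k\ge1+c(m-k)$ by (5). Hence
$$\sum_jp_{jk}/\varepsilon_k\lesssim4^{m-k}e^{\lambda_k}\le e^{c'\lambda_k}.\tag{13}$$

*Step 2: the fluctuations.* Call a pair $(j,k)$ *heavy* if $k=0$ or $p_{jk}\ge\varepsilon_k$, and *light* otherwise. By (13) and $J\lesssim e^{\lambda_0}$, there are $O(e^{c'\lambda_k})$ heavy pairs at level $k$.

Consider $\xi_{jk}$ and $\sum_{l\le k}\xi_{jl}$ as sums over $i$. By (11), their summands are $O(\Delta\varepsilon_k/\lambda_k)$. By (11) and (12), their variances are at most a constant times
$$\sum_{l\le k}\frac{p_{jl}}{n\phi_mg_l}\lesssim\frac{S_k}{n\phi_m}\le\frac{\Delta\varepsilon^2}{\lambda_k}.$$
For a heavy pair, Bernstein's inequality puts both sums within $\varepsilon$ of their means, except with probability $4e^{-c\lambda_k/\Delta}$.

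For a light pair we use Chernoff's bound. A sum of independent variables in $[0,B]$ with total mean $\bar p$ exceeds $s>\bar p$ with probability at most $(e\bar p/s)^{s/B}$. For small $\Delta$ this gives
$$\mathbf P(\xi_{jk}>e^2\varepsilon_k)\le\frac{p_{jk}}{\varepsilon_k}e^{-c\lambda_k/\Delta}.$$
By (13), the exceptional probabilities of all pairs add up to $O(\sum_ke^{c'\lambda_k-c\lambda_k/\Delta})=O(\Delta)$.

Outside the exceptional events, split the sum over $k$ at the last heavy level of $j$. The first part is within $\varepsilon$ of its mean. The second part and its mean are both at most $e^2\sum_k\varepsilon_k\le2e^2\varepsilon$. With (12), we get, for all $j$ and $k\le m$,
$$\sum_{l\le m}\xi_{jl}=1+O(\varepsilon),\qquad \xi_{jk}\lesssim2^{-k}.\tag{14}$$

*Step 3: the estimated weights.* For each $k\le m$, apply Lemma 8.1 with $t=t_k$ and $z_k=2^{k-m-1}(\phi_m/\phi_k)^{1/4}$. By (11),
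$$n\overline V(t_k)=nu_kg_k\gtrsim4^{m-k}\frac{\phi_k}{\phi_m\Delta}.$$
By (5), the exceptional probabilities add up to $O(\Delta\sum_k(\phi_m/\phi_k)^{1/2})=O(\Delta)$.

Outside these events, $\sum_{Z_i>t_m}W_i\le\overline F_n(t_m)\le2u_m$. Therefore
$$\Big|\ell_n(x_j)-\sum_{k\le m}\xi_{jk}\Big|\lesssim\sum_{k\le m}z_k\xi_{jk}+\frac{u_m}{\phi_m}\lesssim\varepsilon\sum_{k\le m}\Big(\frac{\phi_m}{\phi_k}\Big)^{1/4}+\varepsilon\lesssim\varepsilon .$$
Together with (14), this proves the lemma. ∎

**Lemma 8.3.** *Let $\eta$ be small enough and let $v$ be admissible.*

*(i) There is $\mathbb P_v^{\rm ind}\in\mathcal P$ under which $(T,C)$ is independent of $(X,Y)$ and $Q_p(x)=F^{-1}(p\Gamma_v(x))$. Its conditional density is positive wherever $f$ is. If $F$ is a shifted exponential law, this density is also bounded and continuous in $y>a_V$.*

*(ii) If $\rho>0$ and (7) holds, there is $\mathbb P_v\in\mathcal P$ with the same law of $(X,Y)$, under which the law of the censored records does not depend on $v$. Once the covariates of censored subjects are deleted, the data have the same law under $\mathbf P_v$ and $\mathbf P_v^{\rm ind}$.*

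*(iii) Inequalities (8) and (9) hold. For the laws in (i), (9) holds with $g_k$ replaced by $1$.*

**Proof.** We have $\mathbb P(Y\in I_{k+1})=u_k-u_{k+1}\ge u_k/2$. So there are continuous functions $\pi_k$, vanishing outside $I_{k+1}$, with $0\le\pi_k\le4/u_k$ and $\int\pi_k\,dF=1$. By (6), for small $\eta$,
$$\mu(\alpha_k)\sup\pi_k\le c\eta\le1/4 .\tag{15}$$
All joint densities below are taken with respect to $\mu(dx)\,dF(y)\,dL(t)\,dG(s)$, where $s$ is the value of $C$.

(i) Let $\mathbb P_v^{\rm ind}$ have density
$$1+\sum_k(\alpha_k^\circ+v_k^\circ)(x)\,\pi_k(y).\tag{16}$$
By (15), this is at least $1/2+\sum_k\alpha_k\pi_k$. Its integral in $x$ is $1$, so $(Y,T,C)$ has the prescribed law, and (1) holds. The $\mu$-density of $X$ is $\Gamma_v\in[1-2\eta,1+2\eta]$, and
$$F(y|x)=\frac{F(y)+\sum_k(\alpha_k^\circ+v_k^\circ)(x)\int_0^y\pi_k\,dF}{\Gamma_v(x)} .$$

By admissibility, the numerator and denominator are $\beta$-Hölder in $x$ with constant $2\eta$. This gives A3(i) for small $\eta$. For $y\le b$ the ratio equals $F(y)/\Gamma_v(x)$. With A4, this gives A3(ii), the formula for $Q_p$, and (8).

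The conditional density is (16) multiplied by $f(y)/\Gamma_v(x)$. For a shifted exponential law, $f\lesssim u_k$ on $I_{k+1}$ and $t_k\to\infty$. The assertions about the density follow.

(ii) Define
$$\pi_*(y)=\frac{\mathbf 1_{\{y>b\}}}{\overline F(b)},\qquad \nu_1(t,s)=\frac{\mathbf 1_{\{t\le s\le b\}}}{\mathbb P(T\le C\le b)},\qquad \nu_2(t,s)=\frac{\mathbf 1_{\{s<t\}}}\rho .$$
Note that $\nu_1\le1/(L_0G(b))$. With $e_k=\int(1-L\overline G)\pi_k\,dF\in[0,1]$, put
$$\Xi_k(y,t,s)=\pi_k(y)\mathbf 1_{\{t\le y\le s\}}+\big(1-L(y)\overline G(y)\big)\pi_k(y)\nu_1(t,s)+e_k\pi_*(y)(\nu_2-\nu_1)(t,s).$$
The first term supplies the uncensored subjects that (1) requires. The second makes the remaining added subjects censored before $b$. The third transfers an equal mass of censored subjects to the group lost before entry.

Let $\mathbb P_v$ have density
$$1+\sum_k\alpha_k^\circ(x)\pi_k(y)+\sum_kv_k^\circ(x)\,\Xi_k(y,t,s).\tag{17}$$
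This is at least
$$1-\sum_k\mu(\alpha_k)\pi_k(2+\nu_1)-\pi_*\nu_1\sum_kv_k-\pi_*\nu_2\sum_k\mu(v_k).$$
The first two subtracted terms are $O(\eta)$, by (15), (6) and the disjointness of the intervals $I_k$. The third is at most $1/2$ by (7). Hence (17) is positive. Its integral in $x$ is $1$, so $(Y,T,C)$ has the prescribed law.

The function $\Xi_k$ has three properties.

1. $\iint\Xi_k\,dL\,dG=\pi_k(y)$, because $\nu_1$ and $\nu_2$ both integrate to $1$.
2. $\Xi_k=\pi_k(y)$ on $\{t\le y\le s\}$, because its other terms require $s\le b<y$ or $s<t$.
3. For $t\le s$, $\int_{y>s}\Xi_k\,dF=e_k\nu_1-e_k\nu_1=0$.

By property 1, (16) and (17) give the same law of $(X,Y)$. By property 2, they coincide on $\{T\le Y\le C\}$. So $\mathbb P_v$ satisfies (1) and A3, and the data have the same law once the censored covariates are deleted. By property 3, the sub-distribution of $(X,T,C)$ on $\{T\le C<Y\}$ does not depend on $v$.

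(iii) It remains to prove (9). Put $D_k=v_k-v_k'$. The contribution of $\{Y\in I_{k+1}\}$ to the $\chi^2$ divergence between two densities of the form (16) is at most
$$\iint\frac{(D_k^\circ)^2\pi_k^2}{1/2+\alpha_k\pi_k}\,d\mu\,dF\le2\int\frac{D_k^2}{\alpha_k}\,d\mu+4\mu(D_k)^2\sup\pi_k\le3\int\frac{D_k^2}{\alpha_k}\,d\mu .$$
The last step uses $\mu(D_k)^2\le\mu(\alpha_k)\int D_k^2/\alpha_k\,d\mu$ and (15).

Conditioning on $T\le Z$ costs a factor of at most $1/\theta\le1/L_0$, and passing to the recorded variables cannot increase the divergence. This proves the bound for $\mathbf P_v^{\rm ind}$.

For $\mathbf P_v$, only uncensored records contribute, and there (17) equals (16). Integrating over $\{t\le y\le s\}$ gives the additional factor $L(y)\overline G(y)$, which is at most $g_k$ on $I_{k+1}$. ∎

The last lemma is a standard testing bound; compare Tsybakov (2009, Chapter 2).

**Lemma 8.4.** *Let $J\ge1$, and suppose that $n\chi^2(P_j,P_0)<\log(1+J)$ for $1\le j\le J$. If $E_0,\dots,E_J$ are disjoint events, then $P_j^{\otimes n}(E_j)<3/4$ for some $j\in\{0,\dots,J\}$.*

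**Proof.** Let $B=\max_j\chi^2(P_j^{\otimes n},P_0^{\otimes n})$. Since $1+\chi^2$ is multiplicative over products, $B<J$. By the Cauchy–Schwarz inequality,
$$P_j^{\otimes n}(E_j)\le P_0^{\otimes n}(E_j)+\big(B\,P_0^{\otimes n}(E_j)\big)^{1/2}.$$
If the conclusion fails, then $\sum_{j\ge1}P_0^{\otimes n}(E_j)\le1/4$. Averaging over $j\ge1$ gives $3/4\le1/(4J)+\sqrt{B/(4J)}<3/4$, a contradiction. ∎
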